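\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage,bm,microtype}

\def\h{\bm h}
\def\x{\bm x}
\def\y{\bm y}
\def\f{\bm f}
\def\g{\bm g}
\def\A{\bm A}
\def\M{\bm M}
\def\bL{\bm L}
\def\bT{\bm T}
\def\bQ{\bm Q}
\def\bPsi{\bm\Psi}
\def\HH{\mathbb H}
\def\mE{\mathcal E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\textbf{Linear Anti-Hebbian Dynamics at Times of Order $N$:\\ Spectral Folding and the Lifetime of Activity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear network of $N$ units, started from a Gaussian state, whose random couplings evolve by an anti-Hebbian rule. Dynamical mean field theory describes this system at fixed time as $N\to\infty$. In that limit plasticity adds a spike to an unchanged bulk, and the activity appears to persist. We ask how long the activity lasts and what becomes of the bulk. Both are decided at times $t=sN$. We assume that the initial matrix has bounded norm, a limiting spectrum with continuous potential, subexponential eigenvector conditioning and no eigenvalue clustering. We prove that part of the unstable spectrum is reflected across the imaginary axis, and that this part solves an obstacle problem which does not involve the plasticity rate. The eigenvalues follow the folded law outside a shrinking core, and everywhere if the limiting spectrum is real or the core has disappeared. Inside a core of positive area we prove the law only after a small random rank one perturbation. For real Ginibre couplings, and for i.i.d.\ subgaussian entries with bounded density, the activity integrated from time $sN$ onward is of order $N$ if $s<4/\pi$ and is $o(N)$ otherwise. For $s>4/\pi$ the eigenvalues fill a half disk uniformly. For Gaussian elliptic couplings with correlation $\tau$ the threshold is $\frac4\pi\operatorname{artanh}(\sqrt\tau)/\sqrt\tau$. For GOE couplings there is no finite threshold, and the two-time correlation converges, in mean over $s$, to a Bessel function whose bandwidth is set by complete elliptic integrals.
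\end{abstract}

\tableofcontents

\section{Introduction}

Many models in neuroscience and machine learning begin with a random matrix which is then modified by the activity it generates. Recurrent networks with ongoing synaptic plasticity are one example \cite{magnasco,clark}, and wide networks trained from random initialization are another \cite{bp,lauditi}. Dynamical mean field theory (DMFT) treats such systems by sending the size $N$ to infinity at a fixed time. The learned part of the matrix then acts as a spike: it can create outliers, but it leaves the bulk of the spectrum in place.

The simplest model of this kind was proposed by Bordelon and Pehlevan \cite[Section 9.1]{bp}. It is a linear network with an anti-Hebbian rule and initial couplings from the Gaussian Orthogonal Ensemble (GOE). They integrate its DMFT equations numerically and find that the activity settles near a plateau. Lauditi, Pehlevan and Bordelon \cite[Appendix B]{lauditi} later computed the outliers of the evolving matrix at fixed time. At finite $N$, however, a conservation law forces the activity to die out. In this note we ask \emph{when it dies out, and what the couplings look like on the way}. The answer lies at times proportional to $N$, where a macroscopic fraction of the eigenvalues moves.

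Several ingredients have precedents. Magnasco, Piro and Cecchi \cite{magnasco} saw unstable eigenvalues change sign in small simulations of a related model. The equations of motion are the Chandrasekhar form of a Kalman--Bucy Riccati equation \cite{kailath}, and it is classical that a weakly driven stationary filter mirrors the unstable poles \cite{kwakernaak}. This anticipates our endpoint $t=\infty$, though not the time course. For symmetric couplings our variational problem is of the type found by Lax and Levermore for many solitons \cite{lax}. Constrained equilibrium problems also govern discrete orthogonal polynomials \cite{rakhmanov,beckermann} and the Lanczos method \cite{kuijlaars}, and we borrow a separation condition and a counting idea from that theory. Half plane Green potentials appear for soliton gases \cite{kt}. To our knowledge, the spectrum at times of order $N$ and the lifetime of the activity have not been determined for this model. Our proof covers non-normal matrices whose spectra fill a region of the plane.

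\subsection*{Plan for this Note}
The main text states and explains the results, and the appendices contain the proofs.
\begin{itemize}
\item \textbf{A Single Site.} We solve the case $N=1$, where one burst of activity reflects one eigenvalue, and use it to motivate the general law.
\item \textbf{The Folding Law.} For a general class of ensembles, an obstacle problem gives the spectrum and the integrated activity at time $sN$ (Theorem \ref{thm:main}).
\item \textbf{GOE Couplings.} We solve the obstacle problem in closed form and obtain the two-time correlation function (Theorem \ref{thm:goe}).
\item \textbf{Non-Hermitian Couplings.} For elliptic and i.i.d.\ matrices we compute the finite value of $s$ at which the integrated activity stops growing (Theorem \ref{thm:ell}).
\end{itemize}

\paragraph{Notation.} We write $\HH=\{\re z>0\}$ for the unstable half plane and $\rho[\A]$ for the empirical eigenvalue distribution of $\A$. A star denotes the image of a set or a measure under the reflection $z\mapsto-\bar z$. The logarithmic potential of a measure $\nu$ is $U_\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta)$. The eigenvector condition number $\kappa(\A)$ is the infimum of $\|\bm P\|\|\bm P^{-1}\|$ over matrices $\bm P$ that diagonalize $\A$. The transpose $\top$ never involves complex conjugation. Convergence of measures means weak convergence.

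\section{Linear Networks with Evolving Couplings}

Fix a plasticity rate $\gamma>0$. The model of \cite{bp} and its correlation function are
\begin{align}
\frac{d}{dt}\h(t)=-\M(t)\h(t)\ ,\quad \frac{d}{dt}\M(t)=\frac{\gamma}{N}\h(t)\h(t)^\top\ ,\quad C(t,t')=\frac1N\h(t)\cdot\h(t').
\end{align}
We allow any real $N\times N$ initial matrix. Throughout, $\h(0)\sim\mathcal N(0,\bm I)$ is independent of $\M(0)$. In the variables $\A=-\M$ and $\x=\sqrt{\gamma/N}\,\h$ the system reads
\begin{align}\label{eq:flow}
\dot\x=\A\x\ ,\quad \dot\A=-\x\x^\top\ ,\quad \gamma C(t,t')=\x(t)\cdot\x(t').
\end{align}
All spectra below are those of $\A$, and we write $\A_0=\A(0)$ and $\x_0=\x(0)$. We call $C(t,t)$ the activity.

\paragraph{A Finite Budget} The matrix $\A\A^\top+\x\x^\top$ is conserved by \eqref{eq:flow}. Solutions therefore exist for all time, with $\|\A\|$ and $|\x|$ bounded. The matrix $\A_0-\A(t)=\int_0^t\x\x^\top dt'$ is increasing and bounded, so $\A(\infty)$ exists. Its trace gives
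\begin{align}\label{eq:trace}
\gamma\int_0^t C(t',t')\,dt'=\Tr\A_0-\Tr\A(t).
\end{align}
For bounded initial data the right side is $O(N)$. Activity of order one can thus last for a time at most of order $N$.

\paragraph{Regular Ensembles} Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\A_0$. We call the ensemble \emph{regular} if the following hold as $N\to\infty$, with limits in probability.
\begin{itemize}
\item[(A1)] There is a constant $R_0$ such that $\|\A_0\|\le R_0$ with probability tending to one.
\item[(A2)] $\rho[\A_0]\to\mu$, where $\mu$ is deterministic and $U_\mu$ is finite and continuous on $\mathbb C$.
\item[(A3)] $N^{-1}\log\kappa(\A_0)\to0$.
\item[(A4)] $N^{-2}\sum_{i\ne j}\log|\lambda_i-\lambda_j|\to\int U_\mu\,d\mu$.
\end{itemize}
Condition (A4) is the energy condition of \cite{beckermann}, and it rules out clustering. Some such condition is needed, because $\x(t)$ never leaves the Krylov space generated by $\A_0$ and $\x_0$, and repeated eigenvalues make that space smaller.

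\section{Warmup Problem: A Single Site}

For $N=1$ the conserved quantity is $A^2+x^2=k^2$, and the solutions with $x\neq0$ are
\begin{align}
A(t)=-k\tanh k(t-t_0)\ ,\quad x(t)=\pm k\operatorname{sech}k(t-t_0).
\end{align}
A small unstable mode grows, emits one burst of total weight $\int x^2dt=2k$, and ends with the opposite growth rate.

\paragraph{Competition Between Modes} The following heuristic explains the form of our result and is not used in the proofs. Reflecting an eigenvalue $\zeta\in\HH$ to $-\bar\zeta$ multiplies the characteristic polynomial by $(z+\bar\zeta)/(z-\zeta)$. One expects it to divide the amplitude of a waiting mode $z$ by the same factor. If the reflected eigenvalues have counting measure $N\nu$, the mode $z$ then has size $\exp(t\re z-N\,G\nu(z))$, where
\begin{align}
G\nu(z)=\int\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|d\nu(\zeta)=U_{\nu^*}(z)-U_\nu(z)
\end{align}
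is the Green potential of $\nu$ in $\HH$. At $t=sN$, a mode can keep waiting only if the earlier bursts cancel its growth, that is, if $G\nu(z)=s\re z$.

\section{The Folding Law}

\paragraph{The Obstacle Problem} Let $\mu_+$ be the restriction of $\mu$ to $\HH$, and let $s\in(0,\infty]$. A measure $\nu$ is \emph{$s$-admissible} if
\begin{align}
0\le\nu\le\mu_+\qquad\text{and}\qquad G\nu(z)\le s\re z\quad\text{for all }z\in\HH.
\end{align}
It is \emph{$s$-saturated} if, in addition, $\nu=\mu_+$ on the set $\{z\in\HH:G\nu(z)<s\re z\}$. We will show that there is exactly one such measure $\nu_s$. It defines a folded law, a contact set and a total activity:
\begin{align}
\mu_s=\mu-\nu_s+\nu_s^*\ ,\quad K_s=\{z\in\HH:G\nu_s(z)=s\re z\}\ ,\quad \mE(s)=2\int\re z\,d\nu_s(z).
\end{align}
We call $K_s\cup K_s^*$ the \emph{core}. We also set $\mE(0)=0$ and
\begin{align}
s_\star=\sup_{z\in\HH}\frac{G\mu_+(z)}{\re z}\in[0,\infty].
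\end{align}
The same obstacle problem describes a superconducting wire in a transverse magnetic field in Bean's critical state model \cite{bean,prigozhin}. There $s$ is the applied field and $s_\star$ is the field of full penetration.

\begin{theorem}[Folding law]\label{thm:main}
Let the ensemble be regular and let $s\in(0,\infty]$. There is a unique $s$-saturated measure $\nu_s$. For deterministic times $t_N\in[0,\infty]$ with $t_N/N\to s$, the following limits hold in probability.
\begin{itemize}
\item[(a)] The integrated activity satisfies $\frac{\gamma}{N}\int_0^{t_N}C(t,t)\,dt\to\mE(s)$.
\item[(b)] For every continuous $\phi$ vanishing on the core, $\int\phi\,d\rho[\A(t_N)]\to\int\phi\,d\mu_s$. If $K_s$ has zero area, then $\rho[\A(t_N)]\to\mu_s$. This is the case if $\mu$ is supported on $\mathbb R$, if $s>s_\star$, or if $s=\infty$.
\item[(c)] Let $t_N<\infty$, let $\g\sim\mathcal N(0,\bm I/N)$ be independent of the initial data, and let $\epsilon_N\in(0,1]$ satisfy $\log\epsilon_N=o(N)$. Then $\rho[\A(t_N)+\epsilon_N\x(t_N)\g^\top]\to\mu_s$ on the whole plane.
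\end{itemize}
\end{theorem}

In (c) the size $\epsilon_N$ can be any inverse power of $N$. Regularizing a non-normal spectrum by small noise is a standard device \cite{sniady}. We need it only to locate the eigenvalues inside a core of positive area.

\paragraph{Lifetime of the Activity} The number $s_\star$ is the lifetime of the network in units of $N$, in the following sense.

\begin{corollary}\label{cor:life}
Let the ensemble be regular with $\mu_+\ne0$. The sets $K_s$ shrink as $s$ grows. The function $\mE$ is concave, strictly increasing on $[0,s_\star)$ and constant on $[s_\star,\infty]$. In particular, for finite $s\geq0$,
\begin{align}
\frac{\gamma}{N}\int_{sN}^\infty C(t,t)\,dt\ \to\ \mE(\infty)-\mE(s)
\end{align}
in probability, and the limit is positive if and only if $s<s_\star$.
\end{corollary}

Neither $\mu_s$ nor $s_\star$ depends on $\gamma$. Faster plasticity lowers the activity in proportion to $1/\gamma$, but to leading order it does not make the network finish sooner.

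\paragraph{Idea of the Proof} The characteristic polynomial of $\A(t)$ is one component of a vector $\bPsi_t(z)$ which obeys a linear equation. On $\HH$ this vector grows no faster than $e^{t\re z}$, which gives the obstacle. Conserved quantities pair $z$ with $-z$, which gives the reflection. Finally, one row of the inverse propagator is holomorphic in $z$ and is unusually small at each initial eigenvalue outside the core. This forces saturation.

\section{GOE Couplings}

Let $\A_0=(\bm X+\bm X^\top)/\sqrt2$, where $\bm X$ has i.i.d.\ $\mathcal N(0,1/N)$ entries. Then $\mu$ is the semicircle law on $[-2,2]$. Define a bandwidth $a(s)\in(0,2]$ by
\begin{align}\label{eq:a}
s=\frac2\pi\left[\mathsf K(k)-\mathsf E(k)\right]\ ,\quad k^2=1-\frac{a(s)^2}{4},
\end{align}
where $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals of modulus $k$.

\begin{theorem}\label{thm:goe}
The GOE is regular, with $s_\star=\infty$, $K_s=(0,a(s)]$ and $\mE'(s)=a(s)^2/2$. For $0<s<\infty$, the measure $\rho[\A(sN)]$ converges in probability to the law with density
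\begin{align}
\frac{\sqrt{4-\lambda^2}}{2\pi}-\frac{\lambda}{\pi}\int_0^s\frac{\bm 1\{|\lambda|<a(s')\}}{\sqrt{a(s')^2-\lambda^2}}\,ds'\ ,\quad|\lambda|\le2.
\end{align}
Moreover, for all finite $s_0$ and $r_0$, with $J_1$ the Bessel function,
\begin{align}\label{eq:bessel}
\int_0^{s_0}\ \sup_{0<r\le r_0}\left|\gamma\,C(sN+r,sN)-\frac{a(s)\,J_1(a(s)r)}{r}\right|ds\to0\quad\text{in probability}.
\end{align}
\end{theorem}

\paragraph{Decay of the Plateau} The limiting value of $\gamma C(t,t)$ at $t=sN$ is $a(s)^2/2$. It equals $2-4s+O(s^2)$ for small $s$ and is asymptotic to $32e^{-2-\pi s}$ for large $s$. Meanwhile the semicircle folds into a quarter circle on $[-2,0]$.

\paragraph{Connection to the Anti-Symmetric Network} A frozen anti-symmetric Gaussian network with spectrum $[-ia,ia]$ has correlation function $2J_1(ar)/(ar)$; see \cite[Section 3.3]{bp} for $a=2$. By \eqref{eq:bessel}, the plastic network has this same normalized correlation at most times, even though its couplings are always symmetric. Its age enters only through the bandwidth $a(t/N)$.

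\section{Non-Hermitian Couplings and a Finite Lifetime}

The Gaussian elliptic ensemble with correlation $\tau$ is
\begin{align}\label{eq:ell}
\A_0=\tfrac12\sqrt{1+\tau}\,(\bm X+\bm X^\top)+\tfrac12\sqrt{1-\tau}\,(\bm X-\bm X^\top).
\end{align}
For $|\tau|<1$ its limiting law is uniform on the ellipse $\mathcal D_\tau$ with semi-axes $1+\tau$ and $1-\tau$ \cite{nguyen}. The case $\tau=0$ is the real Ginibre ensemble and $\tau=1$ is the GOE.

\begin{theorem}\label{thm:ell}
Let $\A_0$ be Gaussian elliptic with $|\tau|<1$. Alternatively, let $\sqrt N\A_0$ have i.i.d.\ entries from a fixed real subgaussian law with mean zero, variance one and bounded density, and put $\tau=0$. Then the ensemble is regular, and
\begin{align}
s_\star=\frac4\pi\,\frac{\operatorname{artanh}\sqrt\tau}{\sqrt\tau}=\frac4\pi\sum_{n\ge0}\frac{\tau^n}{2n+1}\ ,\qquad\mE(\infty)=\frac{4(1+\tau)}{3\pi}.
\end{align}
The density of $\mu_s$ relative to $\mu$ is $0$ on $\HH\setminus K_s$, is $1$ on the core, and is $2$ on $(\HH\setminus K_s)^*$. For $s>s_\star$, the measure $\rho[\A(sN)]$ converges in probability to the uniform law on the left half of $\mathcal D_\tau$.
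\end{theorem}

\paragraph{The Ginibre Case} At $\tau=0$ the lifetime in the sense of Corollary \ref{cor:life} is $4N/\pi$, for every $\gamma$ and every entry distribution in the class above. A free boundary sweeps inward through the right half of the unit disk, and the mass it passes reappears in the left half. The lifetime increases with $\tau$, from $N$ as $\tau\to-1$ to a logarithmic divergence as $\tau\to1$.

\section{Discussion}

We have followed a linear anti-Hebbian network through the times at which learning reshapes the bulk of its spectrum. On this scale the integrated activity and the folded law depend only on the initial eigenvalue distribution. In particular, two regular ensembles with the same limiting spectrum have the same lifetime, whether or not they are normal. This contrasts with frozen networks at fixed time, where equal spectra can give very different correlations \cite{bp}.

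Two points remain open. We have not removed the perturbation in Theorem \ref{thm:main}(c), so the unperturbed eigenvalue density inside a core of positive area is not determined. Also, Corollary \ref{cor:life} concerns integrated activity and does not exclude rare bursts after time $s_\star N$. Our method relies on exact conservation laws, and it does not extend as it stands to models with weight decay or nonlinear units \cite{clark}.

\begin{thebibliography}{99}\small
\bibitem{magnasco} M.~O. Magnasco, O. Piro and G.~A. Cecchi. Dynamical and statistical criticality in a model of neural tissue. arXiv:0808.3996, 2008.
\bibitem{clark} D.~G. Clark and L.~F. Abbott. Theory of coupled neuronal-synaptic dynamics. \emph{Phys. Rev. X} 14, 2024.
\bibitem{bp} B. Bordelon and C. Pehlevan. Disordered dynamics in high dimensions: connections to random matrices and machine learning. arXiv:2601.01010, 2026.
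\bibitem{lauditi} C. Lauditi, C. Pehlevan and B. Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870, 2026.
\bibitem{kailath} T. Kailath. Some new algorithms for recursive estimation in constant linear systems. \emph{IEEE Trans. Inform. Theory} 19, 1973.
\bibitem{kwakernaak} H. Kwakernaak and R. Sivan. \emph{Linear Optimal Control Systems}. Wiley, 1972.
\bibitem{lax} P.~D. Lax and C.~D. Levermore. The small dispersion limit of the Korteweg--de Vries equation I--III. \emph{Comm. Pure Appl. Math.} 36, 1983.
\bibitem{rakhmanov} E.~A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.} 187, 1996.
\bibitem{beckermann} B. Beckermann. On a conjecture of E.~A. Rakhmanov. \emph{Constr. Approx.} 16, 2000.
\bibitem{kuijlaars} A.~B.~J. Kuijlaars. Which eigenvalues are found by the Lanczos method? \emph{SIAM J. Matrix Anal. Appl.} 22, 2000.
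\bibitem{kt} A. Kuijlaars and A. Tovbis. On minimal energy solutions to certain classes of integral equations related to soliton gases for integrable systems. arXiv:2101.03964, 2021.
\bibitem{bean} C.~P. Bean. Magnetization of hard superconductors. \emph{Phys. Rev. Lett.} 8, 1962.
\bibitem{prigozhin} L. Prigozhin. On the Bean critical-state model in superconductivity. \emph{European J. Appl. Math.} 7, 1996.
\bibitem{sniady} P. \'Sniady. Random regularization of Brown spectral measure. \emph{J. Funct. Anal.} 193, 2002.
\bibitem{nguyen} H.~H. Nguyen and S. O'Rourke. The elliptic law. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{manakov} S.~V. Manakov. On the theory of two-dimensional stationary self-focusing of electromagnetic waves. \emph{Sov. Phys. JETP} 38, 1974.
\bibitem{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{saff} E.~B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
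\bibitem{banks} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930, 2020.
\bibitem{byy} P. Bourgade, H.-T. Yau and J. Yin. Local circular law for random matrices. \emph{Probab. Theory Related Fields} 159, 2014.
\bibitem{yin} J. Yin. The local circular law III: general case. \emph{Probab. Theory Related Fields} 160, 2014.
\bibitem{trotter} H.~F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}. \emph{Adv. Math.} 54, 1984.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{An Exact Linearization}\label{app:lin}

This section holds at finite $N$. Let $R\geq1$ satisfy $R^2\ge\|\A_0\A_0^\top+\x_0\x_0^\top\|$. By conservation, the $N\times(N+1)$ matrix $[\x,\A]$ has norm at most $R$ at all times. Put
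\begin{align}
D_t(z)=\det(z-\A(t))\ ,\quad\y_t(z)=(z-\A(t))^{-1}\x(t)\ ,\quad m_t(z)=\x(t)^\top\y_t(z).
\end{align}
Differentiating with \eqref{eq:flow} gives
\begin{align}\label{eq:Dy}
\dot D=mD\ ,\qquad\dot\y=(z-m)\y-\x.
\end{align}
We introduce three objects which are polynomial in $z$:
\begin{align}
\bPsi_t(z)=\begin{bmatrix}D\\ D\y\end{bmatrix}\in\mathbb C^{N+1}\ ,\quad\bL_t(z)=\begin{bmatrix}-\x& z-\A\end{bmatrix}\ ,\quad\bm H_t(z)=\begin{bmatrix}0&\x^\top\\-\x&z\bm I\end{bmatrix}.
\end{align}
They satisfy $\bL\bPsi=0$ and $\|\bL\|\le|z|+R$. Equation \eqref{eq:Dy} becomes $\dot\bPsi=\bm H\bPsi$, a linear system of Zakharov--Shabat--Manakov type \cite{manakov}. We also have $\dot\bL=[-\A\x,\ \x\x^\top]=\bL(z-\bm H)$.

\paragraph{The Propagator} Let $\dot\bT=\bm H\bT$ with $\bT_0=\bm I$. The matrix $\bT_t(z)$ is entire in $z$. The two equations of motion and the symmetry $\bm H(-z)^\top=-\bm H(z)$ give
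\begin{align}\label{eq:T}
\bPsi_t=\bT_t\bPsi_0\ ,\quad\bL_0\bT_t^{-1}=e^{-zt}\bL_t\ ,\quad\bT_t(z)^{-1}=\bT_t(-z)^\top.
\end{align}
Since $\bm H+\bm H^\dagger=2\re z\,\operatorname{diag}(0,\bm I)$,
\begin{align}\label{eq:sv}
\text{all singular values of }\bT_t(z)\text{ lie in }[1,e^{t\re z}]\quad\text{for }z\in\HH.
\end{align}

\paragraph{Conserved Quantities} By \eqref{eq:T}, the scalar $W(z)=\bPsi_t(-z)^\top\bPsi_t(z)$ and the matrix $\bQ(z)=\bL_t(z)\bL_t(-z)^\top$ do not depend on $t$. We evaluate them at $t=0$. With $q(z)=1+\y_0(-z)^\top\y_0(z)$,
\begin{align}\label{eq:WQ}
W(z)=D_0(z)D_0(-z)q(z)\ ,\quad\bQ(z)^{-1}=(-z-\A_0^\top)^{-1}\left[\bm I-\frac{\y_0(z)\y_0(-z)^\top}{q(z)}\right](z-\A_0)^{-1},
\end{align}
provided that $\pm z$ are not eigenvalues of $\A_0$ and $q(z)\ne0$. For such $z$ and every $t$,
\begin{align}\label{eq:res}
\bm I=\frac{\bPsi_t(z)\bPsi_t(-z)^\top}{W(z)}+\bL_t(-z)^\top\bQ(z)^{-1}\bL_t(z).
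\end{align}
Indeed, the right side fixes $\bPsi_t(z)$ and every column of $\bL_t(-z)^\top$. These $N+1$ vectors form a basis, because $\bQ$ is invertible and $\bPsi_t(z)$ is a nonzero vector in the kernel of $\bL_t(z)$. The Cauchy--Schwarz inequality and the norm of the rank one term in \eqref{eq:res} now give
\begin{align}\label{eq:pair}
|W(z)|\le|\bPsi_t(z)|\,|\bPsi_t(-z)|\le|W(z)|\left(1+(|z|+R)^2\|\bQ(z)^{-1}\|\right).
\end{align}

\paragraph{One Row of the Inverse Propagator} Let $\f_t(z)$ be the first row of $\bT_t(z)^{-1}$. Take \eqref{eq:res} at time zero, multiply on the right by $\bT_t^{-1}$, and read off the first row. By \eqref{eq:T} and \eqref{eq:WQ},
\begin{align}\label{eq:f}
\f_t(z)=\frac{\bPsi_t(-z)^\top}{D_0(-z)q(z)}-e^{-zt}\,\x_0^\top\bQ(z)^{-1}\bL_t(z).
\end{align}
Next let $\bm\ell_i$ be a unit vector with $\bm\ell_i^\top\A_0=\lambda_i\bm\ell_i^\top$. Then $\bm\ell_i^\top\bL_0(\lambda_i)=-(\bm\ell_i^\top\x_0)[1,0,\dots,0]$, so the second identity in \eqref{eq:T} gives
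\begin{align}\label{eq:fsmall}
|\f_t(\lambda_i)|\le\frac{2R\,e^{-t\re\lambda_i}}{|\bm\ell_i^\top\x_0|}.
\end{align}

\section{The Obstacle Problem}\label{app:obs}

\paragraph{Standard Facts} We use the maximum principle, the identity $\Delta U_\nu=2\pi\nu$, and the following facts.
\begin{itemize}
\item[(F1)] If $\bm F$ is a holomorphic vector, then $\log|\bm F|$ is subharmonic. Consider a sequence of subharmonic functions on a connected open set, locally uniformly bounded above. Either it tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a subharmonic function \cite[Theorem 4.1.9]{hormander}.
\item[(F2)] If measures $\sigma_N$ on a fixed compact set converge to $\sigma$, then $U_{\sigma_N}\to U_\sigma$ in $L^1_{\rm loc}$. Also $\limsup U_{\sigma_N}(z_N)\le U_\sigma(z)$ whenever $z_N\to z$ (the principle of descent \cite{saff}).
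\end{itemize}
If $0\le\nu\le\mu_+$, then $U_\nu=U_\mu-U_{\mu-\nu}$ is both upper and lower semicontinuous by (A2). Hence $G\nu$ is continuous on $\mathbb C$. It vanishes on the imaginary axis, it satisfies $\Delta G\nu=-2\pi\nu$ on $\HH$, and
\begin{align}\label{eq:inf}
G\nu(z)=2\re(1/z)\int\re\zeta\,d\nu(\zeta)+O(|z|^{-2})\quad\text{as }z\to\infty.
\end{align}

\begin{lemma}\label{lem:comp}
Let $\nu$ be $s$-saturated.
\begin{itemize}
\item[(i)] Every $s$-admissible $\nu'$ satisfies $G\nu'\le G\nu$ on $\HH$ and $\int\re z\,d\nu'\le\int\re z\,d\nu$. In particular $\nu$ is unique.
\item[(ii)] The open set $\Omega=\{z\in\HH:G\nu(z)<s\re z\}$ is connected and contains all $z\in\HH$ of large modulus. If $\mu$ is supported on $\mathbb R$, it contains $\HH\setminus\mathbb R$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On the open set $O=\{z\in\HH:G\nu'>G\nu\}$ we have $G\nu<s\re z$, and so $\nu=\mu_+\ge\nu'$ there. Thus $G\nu'-G\nu$ is subharmonic on $O$. It vanishes on $\partial O$ and at infinity, so $O$ is empty. The second inequality follows from \eqref{eq:inf}.

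(ii) If $s=\infty$, then $\Omega=\HH$. Otherwise $w=s\re z-G\nu$ is nonnegative and subharmonic on $\HH$. On the part of $\HH$ outside a large disk centered at the origin, $w$ is harmonic and unbounded, hence positive. Any other component of $\Omega$ would be bounded with $w=0$ on its boundary, which contradicts the maximum principle. If $\mu$ is supported on $\mathbb R$, then $w$ is harmonic and unbounded on both open quadrants of $\HH$, and so is positive there.
\end{proof}

The existence of $\nu_s$ is a by-product of Appendix \ref{app:main}.

\paragraph{Proof of Corollary \ref{cor:life} from Theorem \ref{thm:main}} By Lemma \ref{lem:comp}, $\mE(s)$ is the maximum of $2\int\re z\,d\nu$ over $s$-admissible measures. The constraints are jointly convex in $(s,\nu)$, so $\mE$ is concave and nondecreasing. For $s<s'<\infty$ the measure $(s/s')\nu_{s'}$ is $s$-admissible. Hence $G\nu_{s'}/s'\le G\nu_s/s\le\re z$, which gives $K_{s'}\subset K_s$.

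Since $K_s\subset\{\re z\le s^{-1}\max G\mu_+\}$, we have $\mE(s)\to\mE(\infty)$ as $s\to\infty$. Equality $\mE(s)=\mE(\infty)$ means $\nu_s=\mu_+$, which holds exactly when $s\ge s_\star$. A concave nondecreasing function is strictly increasing until it reaches its supremum. The stated limit follows from Theorem \ref{thm:main}(a) with $t_N=sN$ and with $t_N=\infty$. \qed

\section{Proof of the Folding Law}\label{app:main}

\subsection{Reduction to a Fixed Outcome}\label{app:red}

It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely. We may therefore assume that (A1)--(A4) hold almost surely. Then, for large $N$, the eigenvalues $\lambda_i$ are distinct and a single constant $R$ works in Appendix \ref{app:lin}. We claim that almost surely
\begin{align}
&\min_i|\bm\ell_i^\top\x_0|\ge N^{-4}\quad\text{for large }N,\label{eq:overlap}\\
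&\log|q(z)|=o(N)\ \text{ and }\ \|\bQ(z)^{-1}\|\le e^{o(N)}\quad\text{for almost every }z.\label{eq:generic}
\end{align}

The real or the imaginary part of $\bm\ell_i$ has norm at least $1/\sqrt2$. As $\x_0$ is Gaussian and independent of $\A_0$, the inequality in \eqref{eq:overlap} fails with probability $O(N\cdot N^{-7/2})$, which is summable.

The points within $N^{-2}$ of some $\pm\lambda_i$ cover an area at most $2\pi N^{-3}$, which is also summable. So for almost every $z$ we eventually have $\|(\pm z-\A_0)^{-1}\|\le N^2\kappa(\A_0)=e^{o(N)}$. This bounds $|q(z)|$ from above. For the lower bound write $q(z)=1+c\,|\h(0)|^2$, where $c$ is independent of $|\h(0)|^2\sim\chi^2_N$. The event $|q(z)|\le N^{-2}$ confines $\log|\h(0)|^2$ to an interval of length $O(N^{-2})$ determined by $c$. The density of $\log\chi_N^2$ is $O(\sqrt N)$, so these probabilities are summable. Now Borel--Cantelli, Fubini and \eqref{eq:WQ} give \eqref{eq:generic}.

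From here on we fix an outcome with these properties and \emph{any} finite times $t=t_N$ with $t_N/N\to s$. We pass to further subsequences freely, since each limit will be identified uniquely. We abbreviate $U=U_\mu$.

\subsection{An Interpolation Lemma}

A holomorphic function which is unusually small at many separated points must have as many zeros nearby. This is the principle behind the constraint in \cite{rakhmanov,kuijlaars}. We need a version for vectors, which need not have any zeros.

\begin{lemma}\label{lem:int}
Let $\bm F_N$ be holomorphic vectors on $\HH$, of any dimensions, with $N^{-1}\log|\bm F_N|\to v$ in $L^1_{\rm loc}$. Suppose that $|\bm F_N(\lambda_i)|\le e^{-t_N\re\lambda_i+o(N)}$ uniformly over $\lambda_i\in\HH$. Let $B$ be an open disk with $\overline B\subset\HH$, and let $c$ be a real number with $c>\max_{\overline B}(-s\re z-U)$. Then $\max(v-U,c)$ agrees almost everywhere on $B$ with a subharmonic function.
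\end{lemma}

\begin{proof}
Put $d_i=U(\lambda_i)-N^{-1}\sum_{j\ne i}\log|\lambda_i-\lambda_j|$. By (F2) and the continuity of $U$, we have $\liminf_N\min_id_i\ge0$. By (A2) and (A4), the average of the $d_i$ tends to zero. Hence $\delta_N=N^{-1}\sum_i|d_i|\to0$, and the set $\mathcal I=\{i:|d_i|\le\sqrt{\delta_N}\}$ omits only $o(N)$ indices. Let $p_N(z)=\prod_{i\in\mathcal I}(z-\lambda_i)$. Each omitted factor $|\lambda_i-\lambda_j|$ is at most $2R$, so
\begin{align}
N^{-1}\log|p_N|\to U\ \text{ in }L^1_{\rm loc}\ ,\qquad|p_N'(\lambda_i)|\ge e^{NU(\lambda_i)-o(N)}\ \text{ uniformly over }i\in\mathcal I.
\end{align}
The polar part of $\bm F_N/p_N$ in $B$ is
\begin{align}
\bm r_N(z)=\sum_{i\in\mathcal I,\ \lambda_i\in B}\frac{\bm F_N(\lambda_i)}{p_N'(\lambda_i)(z-\lambda_i)}.
\end{align}
By the choice of $c$, there is $\delta>0$ such that all residues have norm at most $e^{N(c-\delta)}$ for large $N$. Since $1/|z|$ is locally integrable in the plane, $e^{-Nc}\int_B|\bm r_N|\to0$.

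The vector $\bm F_N/p_N-\bm r_N$ is holomorphic on $B$. Therefore $\max(N^{-1}\log|\bm F_N/p_N-\bm r_N|,c)$ is subharmonic there. The map $\bm\xi\mapsto\max(\log|\bm\xi|,Nc)$ has Lipschitz constant $e^{-Nc}$, so dropping $\bm r_N$ changes this function by $o(1)$ in $L^1(B)$. Thus $\max(v-U,c)$ is an $L^1$ limit of subharmonic functions.
\end{proof}

\subsection{Identifying the Limit}

\paragraph{Step 1: Compactness} Pass to a subsequence along which $\rho[\A(t_N)]$ converges to a measure $\rho'$. For $|z|>R$ we have $|\y_t|\le R/(|z|-R)$, so $N^{-1}\log|\bPsi_t|\to U_{\rho'}$ locally uniformly there. By the maximum principle these subharmonic functions are locally uniformly bounded above on $\mathbb C$. Using (F1) and (F2), we may assume that, in $L^1_{\rm loc}$ and almost everywhere,
\begin{align}
N^{-1}\log|\bPsi_t|\to u\ ,\quad N^{-1}\log|D_t|\to U_{\rho'}\ ,\quad N^{-1}\log|D_0|\to U.
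\end{align}
Here $u$ is subharmonic and $U_{\rho'}\le u$, with equality for $|z|>R$. The measure $\rho=\Delta u/2\pi$ has compact support. The entire harmonic function $u-U_\rho$ is a multiple of $\log|z|$ plus $o(1)$ at infinity, so it vanishes. Put $V=u-U=U_\rho-U_\mu$.

The resolvent bound of Appendix \ref{app:red} shows that $N^{-1}\log|\bPsi_0|\to U$ almost everywhere. So \eqref{eq:sv} gives
\begin{align}\label{eq:obst}
0\le V(z)\le s\re z\quad\text{for almost every }z\in\HH.
\end{align}

\paragraph{Step 2: Reflection} By \eqref{eq:WQ}, \eqref{eq:pair} and \eqref{eq:generic}, we have $u(z)+u(-z)=U(z)+U(-z)$ almost everywhere. That is, $V(-z)=-V(z)$. Since the matrices are real, also $V(\bar z)=V(z)$. Thus $(\rho-\mu)^*=-(\rho-\mu)$, and in particular $\rho-\mu$ vanishes on the imaginary axis. Let $\nu$ be the restriction of the signed measure $\mu-\rho$ to $\HH$. We obtain
\begin{align}
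\rho=\mu-\nu+\nu^*\ ,\quad V=G\nu\ ,\quad\nu\le\mu_+.
\end{align}

\paragraph{Step 3: Admissibility} Consider \eqref{eq:f} at almost any $z\in\HH$. By Step 2 its first term has norm $e^{-NV(z)+o(N)}$. Its second term has norm at most $e^{-t\re z+o(N)}$. Where $V<s\re z$, the first term dominates. Where $V=s\re z$, both terms are at most $e^{-NV+o(N)}$, while $|\f_t|\ge e^{-t\re z}$ by \eqref{eq:sv}. In either case
\begin{align}\label{eq:flim}
N^{-1}\log|\f_t(z)|\to-V(z).
\end{align}
These functions are subharmonic, and they are nonpositive on $\HH$ by \eqref{eq:sv}. By (F1), the convergence holds in $L^1_{\rm loc}(\HH)$ and $-\Delta V\ge0$ on $\HH$. This says that $\nu\ge0$. Consequently $V$ and $u$ are continuous, \eqref{eq:obst} holds everywhere on $\HH$, and $\nu$ is $s$-admissible.

\paragraph{Step 4: Saturation} Let $\Omega=\{z\in\HH:V(z)<s\re z\}$. By continuity, each point of $\Omega$ lies in a disk $B$ with $\overline B\subset\Omega$ for which some real $c$ satisfies
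\begin{align}\label{eq:c}
\max_{\overline B}(-s\re z-U)<c<\min_{\overline B}(-u).
\end{align}
By \eqref{eq:fsmall}, \eqref{eq:overlap} and \eqref{eq:flim}, Lemma \ref{lem:int} applies to $\f_t$ with $v=-V$. It shows that $\max(-u,c)=-u$ is subharmonic on $B$. As $u$ is subharmonic too, $u$ is harmonic on $\Omega$. Thus $\rho(\Omega)=0$, which means that $\nu=\mu_+$ on $\Omega$.

We have shown that $\nu$ is $s$-saturated. This proves the existence of $\nu_s$. By Lemma \ref{lem:comp}, $\nu=\nu_s$, $u=U_{\mu_s}$, and $\Omega=\HH\setminus K_s$ is connected.

\paragraph{Step 5: The Eigenvalues Outside the Core} On $\Omega$ the function $U_{\rho'}-u$ is subharmonic and nonpositive, and it vanishes for large $|z|$. It therefore vanishes on all of $\Omega$.

For the mirror image $\Omega^*=-\Omega$ we use the first entry $\varphi_t$ of $\f_t$. By \eqref{eq:f},
\begin{align}
\varphi_t(z)=\frac{D_t(-z)}{D_0(-z)q(z)}+O\left(e^{-t\re z+o(N)}\right).
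\end{align}
Recall that $u(-z)-U(-z)=-V(z)$. For almost every $z\in\Omega$ it follows that
\begin{align}\label{eq:iff}
N^{-1}\log|\varphi_t(z)|\to-V(z)\quad\Longleftrightarrow\quad U_{\rho'}(-z)=u(-z).
\end{align}
The right side holds for $|z|>R$. So by (F1) we may assume that $N^{-1}\log|\varphi_t|\to v$ in $L^1_{\rm loc}(\HH)$ and almost everywhere, and \eqref{eq:flim} gives $v\le-V$.

Take $B$ and $c$ as in \eqref{eq:c}. Lemma \ref{lem:int} applies to $\varphi_t$, and $u$ is harmonic on $B$. Hence $\max(v-U,c)+u$ agrees almost everywhere on $B$ with a subharmonic function. It is nonpositive, and it vanishes exactly where $v=-V$. By the maximum principle, either $v=-V$ almost everywhere on $B$ or $v<-V$ almost everywhere on $B$. The first alternative holds for large $|z|$, and so on all of $\Omega$ by connectedness. With \eqref{eq:iff} we conclude that
\begin{align}\label{eq:out}
U_{\rho'}=U_{\mu_s}\quad\text{almost everywhere outside }K_s\cup K_s^*.
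\end{align}

\paragraph{Step 6: Conclusion} Taking the Laplacian of \eqref{eq:out} gives $\rho'=\mu_s$ off the closure of the core, and on all of $\mathbb C$ if $K_s$ has zero area. For $s>s_\star$ or $s=\infty$ we have $\nu_s=\mu_+$ and $K_s=\emptyset$. For real spectra Lemma \ref{lem:comp}(ii) gives $K_s\subset\mathbb R$. This proves (b).

Comparing the expansions of \eqref{eq:out} at infinity gives $\int\re z\,d\rho'=\int\re z\,d\mu-\mE(s)$. With \eqref{eq:trace} this proves (a). If $t_N=\infty$, we apply the argument at a finite time larger than $N^2$ at which the eigenvalues can be matched to those of $\A(\infty)$ within $1/N$.

For (c), write $\bPsi_t=(D_t,\bm Y_t)$. The perturbed matrix has characteristic polynomial $\tilde D=D_t-\epsilon_N\g^\top\bm Y_t$. For fixed $z$, the event $|\tilde D|<\epsilon_NN^{-3}|\bm Y_t|$ has probability $O(N^{-5/2})$ over $\g$. Also $|\g|\le2$ eventually, and then $|D_t|\le|\tilde D|+2|\bm Y_t|$. So almost surely, for almost every $z$ and large $N$,
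\begin{align}
\tfrac13|\tilde D|\le|\bPsi_t|\le(1+3N^3/\epsilon_N)\,|\tilde D|.
\end{align}
The perturbed matrices have norm at most $3R$. By (F2), every limit of their eigenvalue distributions has potential $u=U_{\mu_s}$ and so equals $\mu_s$. \qed

\section{Regularity of the Ensembles}\label{app:reg}

For the ensembles of Theorems \ref{thm:goe} and \ref{thm:ell}, (A1) is standard. Condition (A2) is the semicircle, circular or elliptic law \cite{nguyen}; bounded densities on a segment or in the plane have continuous potentials. We use two further results.
\begin{itemize}
\item Let $\bm B$ be real and deterministic with $\|\bm B\|=O(1)$. Let $\sqrt N\bm X'$ have i.i.d.\ centered real subgaussian entries with bounded density. There is a constant $c$ such that, with probability tending to one uniformly in $\bm B$, we have $\kappa(\bm B+\bm X')\le N^c$ and all eigenvalue gaps of $\bm B+\bm X'$ are at least $N^{-c}$. This is a special case of \cite[Theorems 1.6 and 1.7]{banks}.
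\item For the i.i.d.\ ensemble there is a constant $c$ such that, with probability tending to one, every disk of radius $r\ge N^{-1/4}$ contains at most $cNr^2$ eigenvalues. This is the local circular law \cite{byy,yin} at scale $N^{-1/4}$, with a union bound over a grid.
\end{itemize}
The first result gives (A3) for i.i.d.\ matrices. It also gives (A3) for $|\tau|<1$, since \eqref{eq:ell} has the law of $\sqrt{1-|\tau|}\,\bm X$ plus an independent symmetric or anti-symmetric Gaussian matrix. For the GOE, $\kappa=1$. It remains to check (A4).

\paragraph{Independent Entries} On the two events above, for every $i$ and every $\delta\in(0,1)$,
\begin{align}
\frac1N\sum_{j\ne i}\log_+\frac{\delta}{|\lambda_i-\lambda_j|}=\int_0^\delta\frac{\#\{j\ne i:|\lambda_j-\lambda_i|\le r\}}{N}\,\frac{dr}{r}=O\left(\delta^2+N^{-1/2}\log N\right).
\end{align}
The truncated kernel $\log\max(|z-\zeta|,\delta)$ is continuous. So (A4) follows from (A2) on letting $N\to\infty$ and then $\delta\to0$.

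\paragraph{Gaussian Elliptic Matrices} Let $-1<\tau\le1$. The law $\mu$ is the image of the circular law under $\zeta\mapsto\zeta+\tau\bar\zeta$. The difference of two independent points of the disk has a uniform argument $\theta$, and $\log|1+\tau e^{-2i\theta}|$ has mean zero. Hence $\int U_\mu d\mu$ equals its value for the disk, which is $-1/4$. The upper bound in (A4) follows from (A2) by truncating the kernel.

For the lower bound let $\bm K=[\bm e_1,\A_0\bm e_1,\dots,\A_0^{N-1}\bm e_1]$. If $\bm P$ diagonalizes $\A_0$, then $\bm K$ is the product of $\bm P$, $\operatorname{diag}(\bm P^{-1}\bm e_1)$ and a Vandermonde matrix. Therefore
\begin{align}\label{eq:kry}
|\det\bm K|\le\kappa(\A_0)^N\prod_{i<j}|\lambda_i-\lambda_j|.
\end{align}
The first column of $\A_0$ below the diagonal is $\mathcal N(0,\bm I/N)$. It is independent of the lower right block, which is again an orthogonally invariant elliptic matrix. We rotate this column onto $\bm e_2$ and iterate, as in \cite{trotter}. This fixes $\bm e_1$ and brings $\A_0$ to Hessenberg form, with independent subdiagonal entries $\chi_{N-1}/\sqrt N,\dots,\chi_1/\sqrt N$. In the new basis $\bm K$ is triangular, and
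\begin{align}
\frac{2}{N^2}\log|\det\bm K|=\frac1{N^2}\sum_{n=1}^{N-1}n\log\frac{\chi_n^2}{N}\ \to\ \int_0^1\xi\log\xi\,d\xi=-\frac14
\end{align}
in probability. With \eqref{eq:kry} and (A3), this proves (A4).

\section{GOE Derivation}\label{app:goe}

\paragraph{Solving the Obstacle Problem} We superpose elementary solutions, as is customary for problems of Lax--Levermore type \cite{lax}. Let $d\omega_a=\frac{\lambda\,d\lambda}{\pi\sqrt{a^2-\lambda^2}}$ on $(0,a)$, and choose the branch $\sqrt{z^2-a^2}\sim z$. Then
\begin{align}
\frac{d}{dz}\int\log\frac{z+\lambda}{z-\lambda}\,d\omega_a=-\frac2\pi\int_0^a\frac{\lambda^2\,d\lambda}{(z^2-\lambda^2)\sqrt{a^2-\lambda^2}}=1-\frac{z}{\sqrt{z^2-a^2}},
\end{align}
so $G\omega_a(z)=\re(z-\sqrt{z^2-a^2})$. The substitution $\lambda^2=4(1-k^2\sin^2\theta)$, with $k^2=1-a^2/4$, gives
\begin{align}
\sigma(a):=2\int_a^2\frac{d\mu(\lambda)}{\sqrt{\lambda^2-a^2}}=\frac2\pi\int_0^{\pi/2}\frac{k^2\sin^2\theta\,d\theta}{\sqrt{1-k^2\sin^2\theta}}=\frac2\pi\left[\mathsf K(k)-\mathsf E(k)\right].
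\end{align}
This function decreases strictly from $\infty$ to $0$ on $(0,2]$, and $a(s)$ in \eqref{eq:a} is its inverse. Let $I_n=\int_0^{\pi/2}\sin^n\theta\,d\theta$, so that $(n+1)I_nI_{n+1}=\pi/2$. For every $n\ge0$,
\begin{align}
\int_0^\infty ds\int\lambda^nd\omega_{a(s)}&=\frac{I_{n+1}}{\pi}\int_0^\infty a(s)^{n+1}ds=\frac{(n+1)I_{n+1}}{\pi}\int_0^2a^n\sigma(a)\,da\nonumber\\
&=\frac{2(n+1)I_nI_{n+1}}{\pi}\int\lambda^nd\mu_+=\int\lambda^nd\mu_+.
\end{align}
Hence $\mu_+=\int_0^\infty\omega_{a(s')}ds'$. Put $\nu=\int_0^s\omega_{a(s')}ds'$. Then $\mu_+-\nu$ is a nonzero positive measure carried by $(0,a(s)]$. Moreover
\begin{align}
s\re z-G\nu(z)=\int_0^s\re\sqrt{z^2-a(s')^2}\,ds'
\end{align}
is nonnegative on $\HH$ and vanishes exactly on $(0,a(s)]$. So $\nu=\nu_s$, $K_s=(0,a(s)]$ and $s_\star=\infty$. Also $\mE'(s)=2\int\lambda\,d\omega_{a(s)}=a(s)^2/2$. The limiting density follows from Theorem \ref{thm:main}(b).

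\paragraph{From Weak to Strong Convergence} Fix an outcome as in Appendix \ref{app:red}. For this outcome, parts (a) and (b) of Theorem \ref{thm:main} hold at $t_N=sN$ for all $s$ simultaneously. Fix a real $z>R$ and put $\bar m(s)=z-\sqrt{z^2-a(s)^2}$. By \eqref{eq:Dy},
\begin{align}
\int_0^sm_{s'N}(z)\,ds'=\frac1N\log\frac{D_{sN}(z)}{D_0(z)}\to G\nu_s(z)=\int_0^s\bar m(s')\,ds'.
\end{align}
The functions $s\mapsto m_{sN}(z)$ are uniformly bounded, so they converge weakly to $\bar m$ in $L^2[0,s_0]$. Because $\A$ is symmetric, \eqref{eq:Dy} also gives $\dot m=2zm-2|\x|^2-m^2$. Integrating this identity, we find
\begin{align}
\int_0^{s_0}m_{sN}^2\,ds=\int_0^{s_0}\left(2z\,m_{sN}-2|\x(sN)|^2\right)ds+O(1/N)\to\int_0^{s_0}(2z\bar m-a^2)\,ds=\int_0^{s_0}\bar m^2ds.
\end{align}
The norms converge, so the convergence is strong. Along a further subsequence, $m_{sN}(z)\to z-\sqrt{z^2-a(s)^2}$ for almost every $s\le s_0$ and all rational $z>R$.

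\paragraph{The Correlation Function} Fix such an $s$ and write $a=a(s)$. Let $\bm S$ be the shift $\bm e_n\mapsto\bm e_{n+1}$ on $\ell^2(\mathbb N)$, and put
\begin{align}
\A_\pm=\frac a2(\bm S\pm\bm S^\top)\ ,\quad\bm\xi=\frac{a}{\sqrt2}\bm e_1.
\end{align}
Since $\bm\xi^\top(z-\A_+)^{-1}\bm\xi=z-\sqrt{z^2-a^2}$, the spectral measure of $\A(sN)$ at $\x(sN)$ converges to that of $\A_+$ at $\bm\xi$.

The motion after time $sN$ stays in the Krylov space of $\A(sN)$ and $\x(sN)$. We embed this space in $\ell^2(\mathbb N)$ through its Lanczos basis. Then $\x(sN)\to\bm\xi$, and $\A(sN)$ becomes a Jacobi matrix, which we extend by zero. Each of its entries is a function of finitely many moments of the spectral measure, and this function is continuous at a measure with infinite support. The entries therefore converge. The norms are bounded, so $\A(sN)\to\A_+$ strongly.

Differentiating \eqref{eq:flow} gives $\ddot\x=(\bQ(0)-2|\x|^2)\x$, where $\bQ(0)=\A^2+\x\x^\top$ is conserved. This matrix converges strongly to $\A_+^2+\bm\xi\bm\xi^\top=\A_-^2+a^2$. The initial velocity converges to $\A_+\bm\xi=\A_-\bm\xi$. The limiting initial value problem is solved by $e^{r\A_-}\bm\xi$, whose squared norm is always $a^2/2$. All the vectors involved are bounded, so Gronwall's inequality gives $\x(sN+r)\to e^{r\A_-}\bm\xi$ uniformly for $0\le r\le r_0$.

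Finally, $\A_-$ is conjugate to $i\A_+$ by a diagonal unitary which fixes $\bm e_1$. Therefore
\begin{align}
\gamma C(sN+r,sN)\to\bm\xi^\top e^{r\A_-}\bm\xi=\frac1\pi\int_{-a}^ae^{ir\lambda}\sqrt{a^2-\lambda^2}\,d\lambda=\frac{aJ_1(ar)}{r}.
\end{align}
Bounded convergence in $s$ proves \eqref{eq:bessel}. \qed

\section{Elliptic Lifetime Derivation}\label{app:ell}

Write $\alpha=1+\tau$ and $\beta=1-\tau$. The right boundary of $\mathcal D_\tau$ is $\xi(\eta)+i\eta$ with $\xi(\eta)=\alpha\sqrt{1-\eta^2/\beta^2}$. Since $\mu_+$ has a bounded density, $G\mu_+$ is continuously differentiable on $\mathbb C$. Let $\Phi$ be its derivative with respect to $\re z$. Integrating along horizontal chords gives
\begin{align}
\Phi(z)=\frac{1}{\pi\alpha\beta}\int_{-\beta}^\beta\log\left|1-\frac{\xi(\eta)^2}{(z-i\eta)^2}\right|d\eta\ ,\qquad\Phi(iy)=\int\frac{2\xi}{\xi^2+(y-\eta)^2}\,d\mu_+(\xi+i\eta).
\end{align}
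The function $\Phi$ is subharmonic on $\HH$, tends to zero at infinity, and is positive on the imaginary axis. Its maximum over $\overline\HH$ is therefore attained on that axis. For fixed $\xi$, the second formula integrates a Poisson kernel centered at $y$ over an interval symmetric about zero, and this is largest at $y=0$. Thus $G\mu_+(z)\le\Phi(0)\re z$ on $\HH$, and the ratio $G\mu_+(z)/\re z$ tends to $\Phi(0)$ as $z\downarrow0$. In polar coordinates, with $p=\sin\theta$,
\begin{align}
s_\star=\Phi(0)=\frac2\pi\int_{-\pi/2}^{\pi/2}\frac{\cos\theta\,d\theta}{\sqrt{\beta^2\cos^2\theta+\alpha^2\sin^2\theta}}=\frac4\pi\int_0^1\frac{dp}{\sqrt{(1-\tau)^2+4\tau p^2}}=\frac4\pi\,\frac{\operatorname{artanh}\sqrt\tau}{\sqrt\tau}.
\end{align}
For $\tau<0$ the last ratio is $\arctan\sqrt{-\tau}/\sqrt{-\tau}$. The centroid of a half ellipse gives $\mE(\infty)=2\int\re z\,d\mu_+=4\alpha/(3\pi)$.

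For finite $s$, the measure $\nu_s\le\mu_+$ has a bounded density, so $w=s\re z-G\nu_s$ lies in $W^{2,2}_{\rm loc}(\HH)$. The gradient of a Sobolev function vanishes almost everywhere on each of its level sets. Applying this twice gives $2\pi\nu_s=\Delta w=0$ almost everywhere on $K_s=\{w=0\}$. Hence $\nu_s$ is the restriction of $\mu$ to $\HH\setminus K_s$, which gives the relative densities $0$, $1$ and $2$. Regularity was proved in Appendix \ref{app:reg}, and the last assertion of Theorem \ref{thm:ell} is Theorem \ref{thm:main}(b). \qed

\end{document}
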